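# When Does Opt-Out Control Leave a Conditional Gaussian? A Classification of Monotone QoS Metrics in the Long-Horizon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible load can keep its quality of service (QoS) within strict bounds by opting out of service to the grid. Chen, Bušić and Meyn observed in simulation that the resulting histogram is close to the uncontrolled Gaussian, conditioned on the bounds. This paper asks for which QoS metrics the fit is exact.

The metrics considered are sums of past consumption with nonincreasing, integrable weights. Opt-out overrides the mode of a load that starts within bounds, and leaves its internal state and the broadcast signal unchanged. The results concern the Gaussian limit obtained for a long horizon.

*Exact truncation is characterized*

(i) The fit is exact, for all bounds and times, if the autocorrelation of the uncontrolled QoS is the normalized tail integral of the weights.

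(ii) Suppose consumption is white on the time scale of the metric. The long-run fit is then exact for arbitrarily wide symmetric bounds if and only if the weights are an exponential or a geometric staircase. The discounted sum and the moving window are the two ends of this family.

*The error is quantified*

(iii) Under regularity and decay conditions on the autocorrelation, the leading error for wide symmetric bounds is found explicitly, uniformly in time.

(iv) An independent Gaussian regulation signal that varies on the time scale of the metric destroys exactness for every metric in (ii). For wide bounds, the conditional Gaussian then understates the remaining variance.

## I. Introduction

A collection of flexible loads can supply regulation to the power grid. In the architecture of [3], each load follows a randomized policy driven by a broadcast signal. Chen, Bušić and Meyn [1] studied the resulting risk for a single load. They found that its QoS is approximately Gaussian, and proposed that the load opt out whenever QoS is about to leave a given interval.

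Their simulations show more than this rule guarantees. With opt-out, the histogram is well fitted by the original Gaussian density *conditioned* on the interval. Conditioning and opt-out are different operations. The first discards loads that are out of bounds. The second keeps them, and changes their QoS for as long as the metric remembers the correction. The journal version [2] allows a general filter in the definition of QoS, and leaves the statistics under opt-out as an open problem.

Is the conditional Gaussian a property of opt-out control, or of the particular metric? We show that it depends on the metric. Take nonincreasing weights $h$, and consumption that is white on the time scale of $h$. In the long-horizon model of Section II, the histogram is the conditional Gaussian for all bounds if and only if

$$
h(t)=e^{-\alpha t}\quad\text{or}\quad h(t)=\beta^{\lfloor t/T\rfloor},\qquad \alpha,T>0,\ \ 0\le\beta<1. \tag{1}
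$$

In the second case the most recent period counts in full, the one before it has weight $\beta$, and so on. The choice $\beta=0$ gives the moving window, and the limit $T\to0$ with $\beta=e^{-\alpha T}$ gives the discounted sum. These are the two metrics that appear in [1].

The positive half of this statement has well-known relatives. Truncation of a reversible Markov process conditions its invariant law [4], and the reflected Ornstein–Uhlenbeck process has a truncated normal law [5]. The latter covers exponential weights. Our sufficient condition is a fluctuation–dissipation relation in the sense of Kubo [6]. It is also satisfied by the $M/G/\infty$ queue, so Theorem 3.1 is a two-sided Gaussian counterpart of the insensitivity of the Erlang loss formula [7].

Less is known in the other direction. Hanke [8] proves a fluctuation–dissipation theorem for the linear generalized Langevin equation, without walls. Vojta, Skinner and Metzler [9] find by simulation that the density between reflecting walls departs from its equilibrium form when the relation is violated. The main contributions here are a formula for this departure, the converse that follows from it, and the classification (1). The converse uses only the one-dimensional long-run histogram, and requires no Markov property.

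Section II describes the model, Section III contains the main results, and Section IV applies them to pool pumps.

## II. Opt-out control and its long-horizon model

### A. QoS metrics

A *filter* is a nonincreasing, right-continuous function $h:[0,\infty)\to[0,1]$ with $h(0)=1$ and $m:=\int_0^\infty h<\infty$. Then $F=1-h$ is a probability distribution on $(0,\infty)$ with mean $m$.

As in [1], the load has a state process $\{X_\tau\}$ driven by a broadcast signal $\zeta$, and $\ell(X_\tau)=\pm1$ indicates whether its policy asks it to be on or off. Let $u_\tau=\pm1$ be the mode actually used. The QoS with horizon $n$ is

$$
\mathcal L_\tau=\sum_{k\ge0}h(k/n)\,u_{\tau-k}. \tag{2}
$$

Fix a scale $s_n$ and an interval $I=[b_-,b_+]$ with $b_-<b_+$. One endpoint may be infinite. For $\tau\le0$ we take $u_\tau=\ell(X_\tau)$. For $\tau\ge1$ we do the same unless this would put $\mathcal L_\tau$ outside $s_nI$, in which case $u_\tau=-\ell(X_\tau)$. The processes $X$ and $\zeta$ are unaffected.

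The increment $\mathcal L_\tau-\mathcal L_{\tau-1}$ equals $u_\tau$ minus an average of past modes. Hence $u_\tau=-1$ never raises QoS and $u_\tau=+1$ never lowers it. If $s_nI$ has length at least $2$, a load that starts in $s_nI$ stays there.

### B. The Gaussian model

The uncontrolled QoS is modeled by a centered stationary Gaussian process $Z$ with continuous paths, unit variance and autocorrelation $R$. The controlled QoS is

$$
L=Z+\mathcal HK,\qquad L_t\in I\quad(t\ge0). \tag{3}
$$

The cumulative correction $K$ is continuous, of locally bounded variation, and zero on $(-\infty,0]$. It increases only when $L=b_-$ and decreases only when $L=b_+$. Its effect on QoS is

$$
\mathcal HK_t=\int_{(0,t]}h(t-s)\,dK_s=\int(K_t-K_{t-s})\,F(ds). \tag{4}
$$

We follow the loads that are within bounds when control begins. Write $\mathsf P_I$ and $\mathsf E_I$ for probability and expectation given $Z_0\in I$. Let $\varphi$ be the standard normal density, and $\gamma_I$ the standard normal law conditioned on $I$. The histogram collected up to time $t$ is

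$$
\nu_t=\frac1t\int_0^t\mathsf P_I\{L_s\in\cdot\,\}\,ds .
$$

The *white model* is the special case

$$
Z_t=\frac1{\|h\|_2}\int_{-\infty}^th(t-s)\,dW_s,\qquad R(t)=\frac1{\|h\|_2^2}\int_0^\infty h(s)h(s+t)\,ds\quad (t\ge0), \tag{5}
$$

where $W$ is a Brownian motion.

**Proposition 2.1.**

(i) *For each continuous path $Z$ with $Z_0\in I$, the system (3) has a unique solution, which depends causally on $Z$.*

(ii) *Suppose that $s_n\to\infty$, and that without opt-out $\mathcal L_{\lfloor nt\rfloor}/s_n$ converges in law to $Z$, locally uniformly. Then with opt-out, and given $\mathcal L_0\in s_nI$, it converges in the same sense to $L$ under $\mathsf P_I$.*

(iii) *Suppose that $\ell(X_\tau)$ is a zero-mean function of a stationary, irreducible, finite Markov chain, with asymptotic variance $\sigma^2>0$. Then the hypothesis of (ii) holds with $s_n^2=n\sigma^2\|h\|_2^2$, and $Z$ is the white model.* □

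The chain in (iii) may be $X$ itself, with $\zeta\equiv0$, or it may include a finite-state signal. Throughout the paper, the limit $n\to\infty$ is taken before $t\to\infty$.

*All proofs are given in the Appendix.*

## III. The histogram under opt-out control

### A. Exact truncation

**Theorem 3.1.** *Suppose that*

$$
R(t)=\frac1m\int_t^\infty h(s)\,ds,\qquad t\ge0. \tag{6}
$$

*Then for every $I$, the process $L$ is stationary under $\mathsf P_I$, with marginal law $\gamma_I$.* □

The proof is geometric. After time is discretized, (6) makes each correction an orthogonal reflection of the whole Gaussian path. This reflection exchanges the paths that are leaving $I$ with those that are entering it.

### B. The error for wide bounds

For a general pair $(h,R)$ we impose the following condition.

**(A)** For some $a\in(0,\infty)$, $R(t)=1-at+o(t)$ as $t\downarrow0$. Moreover, $\sum_{j\ge0}\sup_{[j,j+1]}|R|<\infty$.

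The white model satisfies (A) for every filter, as shown in Appendix D.

**Theorem 3.2.** *Assume (A), and let $I=[-b,b]$. Let $f$ be an even $C^2$ function with bounded second derivative. As $b\to\infty$, uniformly in $t\ge0$,*

$$
\mathsf E_I[f(L_t/b)]-\int f(x/b)\,\gamma_I(dx)=-\frac{2\varphi(b)}b\bigl(\Psi_t(f)+o(1)\bigr), \tag{7}
$$

*where*

$$
\Psi_t(f)=a\int_0^th(s)f'(R(s))\,ds+f(R(t))-f(1). \tag{8}
$$

□

The formula has a simple interpretation. Corrections accumulate at each bound at rate about $a\varphi(b)$. At time $s$ after a correction at $+b$, the QoS is near $bR(s)$, and a fraction $h(s)$ of the correction remains. This gives the integral in (8). The other two terms come from conditioning.

The main difficulty is that a correction at one bound can provoke a later correction at the other. The proof must rule out such cascades uniformly in time.

### C. Classification of metrics

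**Theorem 3.3.** *For the white model, the following are equivalent.*

(i) *For every $I$, the process $L$ is stationary under $\mathsf P_I$ with marginal law $\gamma_I$.*

(ii) *For an unbounded set of $b>0$, with $I=[-b,b]$, the law $\gamma_I$ is a weak limit point of $\nu_t$ as $t\to\infty$.*

(iii) *Relation (6) holds.*

(iv) *The filter is of the form (1).*

*The equivalence of (i), (ii) and (iii) extends to any $Z$ satisfying (A) for which $R$ is nonincreasing on $[0,\infty)$ and positive wherever $h$ is.* □

## IV. Application to intelligent pools

The experiments in [1] use the discount factor $0.9975$ with 30-minute samples. This is the exponential filter with a horizon of about 200 hours, which is long compared with the daily cycle of a pump. Theorem 3.3 is consistent with the fit observed there, and shows that in the white model the same fit would hold for opt-out on the moving window. We now examine other metrics and slower signals.

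### A. Variance removed by opt-out

For $I=[-b,b]$ we have $1-\operatorname{Var}(\gamma_I)\sim2b\varphi(b)$, and $\mathsf E_I[L_t]=0$ by symmetry. Under (A), Theorem 3.2 with $f(x)=x^2$ therefore gives

$$
\lim_{b,t\to\infty}\frac{1-\operatorname{Var}_I(L_t)}{1-\operatorname{Var}(\gamma_I)}=\eta:=2a\int_0^\infty h(s)R(s)\,ds. \tag{9}
$$

Thus $\eta$ is the variance that opt-out removes, divided by the amount that the conditional Gaussian predicts. In the white model the error can have either sign:

| $h(t)$ | $R(t)$ | $\eta$ |
|---|---|---|
| any filter in (1) | given by (6) | $1$ |
| $(1-t)^+$ | $\frac12\bigl(3h(t)^2-h(t)^3\bigr)$ | $33/40$ |
| $\frac12(e^{-t}+e^{-3t})$ | $\frac1{14}(9e^{-t}+5e^{-3t})$ | $53/49$ |

### B. A slow regulation signal

Suppose that the signal varies on the time scale of the metric. In keeping with the linear approximation in [1], take

$$
Z=\sqrt\kappa\,Z^0+\sqrt{1-\kappa}\,Z^1,\qquad0<\kappa<1.
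$$

Here $Z^0$ is the white model, and $Z^1_t$ is $\int_0^\infty h(s)\zeta_{t-s}\,ds$ scaled to unit variance. The signal $\zeta$ is a nonzero centered stationary Gaussian process, independent of $W$, with continuous paths and exponentially decaying covariance. Let $R_1$ be the autocorrelation of $Z^1$.

**Proposition 4.1.** *For each filter in (1), this model satisfies (A), and*

$$
\eta=\kappa^2+\frac{2\kappa(1-\kappa)}m\int_0^\infty hR_1\ <\ 1-(1-\kappa)^2 .
$$

*Hence $\operatorname{Var}_I(L_t)>\operatorname{Var}(\gamma_I)$ for $I=[-b,b]$ and all sufficiently large $b$ and $t$.* □

### C. Metrics with long memory

The error in (7) is small because wide bounds are rarely reached. For a fixed bound, the error can be arbitrarily large.

**Proposition 4.2.** *Consider the white model with $h(t)=(1+t)^{-p}$, $p>1$, and a fixed half-line $I=(-\infty,b]$. Let $\mu_p=\liminf_{t\to\infty}\int x\,\nu_t(dx)$. Then $\mu_p\to-\infty$ as $p\downarrow1$.* □

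The mean of $\gamma_I$ does not depend on $p$. The conditional Gaussian can therefore misplace the mean by any number of uncontrolled standard deviations.

## V. Conclusions

The conditional Gaussian requires a match between the decay of a correction and the decay of a spontaneous fluctuation. For monotone weights and white consumption, the match occurs only for the discounted sum, the moving window, and the staircases between them. Otherwise (7) gives the leading correction for wide bounds.

Several questions remain. The converse uses an unbounded family of intervals, and we do not know whether a single interval suffices. Convergence from other initial conditions has not been addressed. Nor does the analysis cover opt-out rules that reset the state of the load, or the change in $\zeta$ that occurs when the grid controller compensates for loads that opt out.

## References

[1] Y. Chen, A. Bušić, S. Meyn, "Individual risk in mean field control with application to automated demand response," *IEEE CDC*, 2014. arXiv:1409.6941.

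[2] Y. Chen, A. Bušić, S. Meyn, "Estimation and control of quality of service in demand dispatch," arXiv:1609.00051.

[3] S. Meyn, P. Barooah, A. Bušić, Y. Chen, J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," *IEEE Trans. Automat. Control* 60, 2015.

[4] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[5] A. R. Ward, P. W. Glynn, "Properties of the reflected Ornstein–Uhlenbeck process," *Queueing Systems* 44, 2003.

[6] R. Kubo, "The fluctuation-dissipation theorem," *Rep. Prog. Phys.* 29, 1966.

[7] B. A. Sevastyanov, "An ergodic theorem for Markov processes and its application to telephone systems with refusals," *Theory Probab. Appl.* 2, 1957.

[8] M. Hanke, "The second fluctuation-dissipation theorem for the generalized Langevin equation," arXiv:2507.17350.

[9] T. Vojta, S. Skinner, R. Metzler, "Probability density of the fractional Langevin equation with reflecting walls," arXiv:1907.08188.

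[10] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve, "An explicit formula for the Skorokhod map on $[0,a]$," *Ann. Probab.* 35, 2007.

[11] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013, Ch. 5.

[12] J. Pickands III, "Upcrossing probabilities for stationary Gaussian processes," *Trans. Amer. Math. Soc.* 145, 1969. See also V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, AMS, 1996.

[13] K.-S. Lau, C. R. Rao, "Integrated Cauchy functional equation and characterizations of the exponential law," *Sankhyā A* 44, 1982.

[14] P. S. Puri, H. Rubin, "A characterization based on the absolute difference of two i.i.d. random variables," *Ann. Math. Statist.* 41, 1970.

## Appendix

### A. Proof of Proposition 2.1

Let $\Lambda(z)$ be the regulator in the classical Skorokhod problem on $I$ [10], with an initial jump if $z$ starts outside $I$. This map is causal. It is 1-Lipschitz in the supremum norm, because $\Lambda(z)-\Lambda(z')$ can increase only when it is at most $z'-z$.

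**(i)** The system (3) is equivalent to $K=\Lambda(Z-F*K)$. On $[0,t_0]$, with the norm $\|K\|=\sup_te^{-t}|K_t|$, the right side is a contraction with constant $q=\int e^{-s}F(ds)<1$. This proves (i).

For (ii) we need a stability property. Let $K$ be right-continuous, of bounded variation on $[0,t_0]$, and zero on $(-\infty,0]$. Put $L=z+\mathcal HK$. Call $K$ an *$\epsilon$-solution* for $(h,z)$ if:

- $L$ stays in $[b_--\epsilon,b_++\epsilon]$;
- the positive part of $dK$ is carried by $\{L\le b_-+\epsilon\}$;
- the negative part of $dK$ is carried by $\{L\ge b_+-\epsilon\}$.

**Lemma A.1.** *Let $z$ be continuous with $z_0\in I$, and let $(K,L)$ solve (3) for $(h,z)$. Let $K^n$ be an $\epsilon_n$-solution for $(h_n,z^n)$. Suppose that $\epsilon_n\to0$, that $z^n\to z$ uniformly, and that $F_n=1-h_n$ converges weakly to $F$. Then $L^n\to L$ uniformly on $[0,t_0]$.*

*Proof.* Let $\Delta$ be the difference of two $\epsilon$-solutions for the same data. The positive part of $d\Delta$ is carried by $\{\Delta\le F*\Delta+2\epsilon\}$. Hence on $[0,t]$ the path $\Delta$ cannot rise above $2\epsilon+q\|\Delta\|e^t$. The same holds for $-\Delta$, so $\|\Delta\|\le2\epsilon/(1-q)$.

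Since $K$ is bounded and uniformly continuous on $(-\infty,t_0]$, we have $F_n*K\to F*K$ uniformly. Thus $K$ is an $\epsilon'_n$-solution for $(h_n,z^n)$, with $\epsilon'_n\to0$. Also $q_n\to q$. It follows that $K^n\to K$, and then $L^n\to L$. □

**(ii)** Put $h_n(t)=h(\lfloor nt\rfloor/n)$, so that $F_n\to F$ weakly. Let $Z^n$ be the scaled uncontrolled QoS. If $Z^n_0\in I$, then

$$
K^n_t=s_n^{-1}\sum_{1\le\tau\le nt}\bigl(u_\tau-\ell(X_\tau)\bigr)
$$

is a $(2/s_n)$-solution for $(h_n,Z^n)$. Since $\mathsf P\{Z_0\in\partial I\}=0$, the claim follows from Skorokhod's representation theorem and Lemma A.1.

**(iii)** Let $S^n_t$ be the two-sided partial sum of $\ell(X_\tau)$ at time $\lfloor nt\rfloor$, divided by $\sigma\sqrt n$. Summation by parts gives

$$
\|h\|_2Z^n_t=\int(S^n_t-S^n_{t-s})\,F_n(ds).
$$

The functional central limit theorem for finite chains gives $S^n\Rightarrow W$. Poisson's equation and Doob's inequality give $\mathsf E\sup_{[-s,t_0]}|S^n|\le C\sqrt{1+t_0+s}$. The means of $F_n$ are bounded, so large values of $s$ contribute uniformly little. The limit is $\int(W_t-W_{t-s})F(ds)=\int_{-\infty}^th(t-s)\,dW_s$. □

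### B. Proof of Theorem 3.1

The construction borrows from the Metropolis rejection step and from two-point symmetrization.

Fix $\delta>0$. Let $\mathbf Z=(Z_{k\delta})_{k\ge0}$, with law $Q$, and put

$$
g_k=\frac{R(k\delta)-R((k+1)\delta)}{1-R(\delta)}=\frac{\int_{k\delta}^{(k+1)\delta}h}{\int_0^\delta h}.
$$

The second equality is (6). Define a map $\Gamma$ on sequences by

$$
(\Gamma z)_0=z_1,\qquad(\Gamma z)_k=z_k-g_{k-1}(z_1-z_0),\quad k\ge1.
$$

A covariance computation shows that $\Gamma\mathbf Z=\mathbf Z-2\,\mathsf E[\mathbf Z\mid Z_\delta-Z_0]$. The conditional expectation is symmetric and independent of the residual, so $\Gamma$ preserves $Q$. Since $g_0=1$, the map $\Gamma$ is an involution that exchanges $z_0$ and $z_1$. It therefore carries $Q$ restricted to $\{z_0\in I,z_1\notin I\}$ onto $Q$ restricted to $\{z_0\notin I,z_1\in I\}$.

Let $\Phi$ apply $\Gamma$ when $z_1\notin I$, and then in either case shift one place to the left:

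$$
(\Phi z)_i=z_{i+1}+g_i\,c(z),\qquad c(z)=(z_0-z_1)\mathbb 1\{z_1\notin I\}.
$$

The first operation carries $Q(\,\cdot\mid z_0\in I)$ to $Q(\,\cdot\mid z_1\in I)$. By stationarity, the shift carries it back. Hence $\Phi$ preserves $Q(\,\cdot\mid z_0\in I)$.

Put $c_j=c(\Phi^{j-1}\mathbf Z)$. Under $\mathsf P_I$, the sequence

$$
L^\delta_k:=(\Phi^k\mathbf Z)_0=Z_{k\delta}+\sum_{j=1}^kg_{k-j}c_j
$$

is stationary with marginal $\gamma_I$.

If $c_j<0$ then $L^\delta_j>b_+-|c_j|$, and if $c_j>0$ then $L^\delta_j<b_-+c_j$. So $K^\delta_t=\sum_{j\delta\le t}c_j$ is an $\epsilon_\delta$-solution on $[0,t_0]$ for the filter $g_{\lfloor t/\delta\rfloor}$ and the path $Z_{\delta\lfloor t/\delta\rfloor}$, where $\epsilon_\delta=\max_{j\delta\le t_0}|c_j|$. By invariance, for each $\epsilon>0$,

$$
\mathsf P_I\{\epsilon_\delta>\epsilon\}\le\frac{t_0}\delta\cdot\frac{\mathsf P\{|Z_\delta-Z_0|>\epsilon\}}{\mathsf P\{Z_0\in I\}}.
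$$

This tends to zero with $\delta$, because $\operatorname{Var}(Z_\delta-Z_0)\le2\delta/m$. The discrete filters converge to $h$ at its continuity points. By Lemma A.1, $L^\delta_{\lfloor t/\delta\rfloor}\to L_t$ locally uniformly, in probability. Stationarity and the marginal law pass to the continuous limit. □

### C. Proof of Theorem 3.2

We use two standard results.

*Gaussian concentration* [11]. Let $\xi^*$ be the a.s. finite supremum of a separable centered Gaussian family whose variances are at most $v$. Then $\mathsf Ee^{\theta(\xi^*-\mathsf E\xi^*)}\le e^{\theta^2v/2}$, and so $\mathsf P\{\xi^*>\mathsf E\xi^*+x\}\le e^{-x^2/2v}$ for $x>0$.

*Pickands' theorem* [12]. Suppose $R(t)=1-a|t|+o(t)$ at zero and $R(t)<1$ for $t>0$. Then for fixed $d>0$, $\mathsf P\{\sup_{[0,d]}Z>x\}\sim ad\,x\varphi(x)$ as $x\to\infty$. On integrating,

$$
\mathsf E\Bigl(\sup_{[0,d]}Z-b\Bigr)^+\sim ad\,\varphi(b). \tag{10}
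$$

Under (A) we have $|R(t)|<1$ for $t>0$, since otherwise $|R|$ would be periodic.

Let $A=\{|Z_0|\le b\}$, and set $K\equiv0$ on $A^c$. We work under the unconditioned law $\mathsf P$ and write $G=\mathcal HK=L-Z$.

**Step 0: Conventions and rare events.** Fix $\delta\in(0,\frac12]$ such that $h(\delta)\ge\frac12$ and $R\ge0$ on $[0,\delta]$. Put $\rho=\sup_{t\ge\delta^2}|R(t)|<1$, and fix $\epsilon\in(0,\delta]$ with $2(1-\epsilon)^2>1+\rho$. For $j\ge0$ let

$$
J_j=[j\delta,(j+1)\delta],\quad M_j=\sup_{J_j}|Z|,\quad x_j^\pm=\Bigl(\sup_{J_j}(\pm Z)-b\Bigr)^+,\quad x_j=(M_j-b)^+ .
$$

Call a family of random variables *tame* if, for large $b$, each $L^p$ norm with $p<\infty$ is bounded by a polynomial in $b$. Call it *negligible* if, in addition, the $L^1$ norms are at most $Ce^{-cb^2}$ for some $c>\frac12$. These bounds must be uniform in block indices and in $t$, but may depend on $\delta$ and $\epsilon$. An event is negligible if its indicator is.

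By Hölder's inequality, a tame variable times a negligible one is negligible. Negligibility is also preserved by sums with summable weights, and by sums of polynomially many terms. The letter $N$ denotes a negligible variable.

The following events are negligible:

- **(E1)** $M_j>(1+\epsilon/9)b$.
- **(E2)** $|Z_s-Z_r|>2b$ for some $s,r\in J_j$.
- **(E3)** $|Z_s|,|Z_r|>(1-\epsilon)b$ for some $s\in J_i$ and $r\in J_j$ with $|s-r|\ge\delta^2$.
- **(E4)** $|Z_s|>b$ and $|Z_t-R(t-s)Z_s|>\epsilon b$ for some $s\in J_j$.

Each follows from Gaussian concentration, with expected suprema bounded by a multiple of $\mathsf EM_0$. The variance is $1$ in (E1) and at most $2$ in (E2). In (E3), one of $\pm Z_s\pm Z_r$ exceeds $2(1-\epsilon)b$, and these have variance at most $2(1+\rho)$. In (E4), one of $\pm Z_s\pm\epsilon(Z_t-R(t-s)Z_s)$ exceeds $(1+\epsilon^2)b$, and these have variance at most $1+\epsilon^2$.

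**Step 1: Decomposition into blocks.** Put

$$
K^j_t=K_{t\wedge(j+1)\delta}-K_{t\wedge j\delta},\quad k_j=\sup|K^j|,\quad G^j=\mathcal HK^j,\quad Y_j=\sup_{J_j}\Bigl|\sum_{i<j}G^i\Bigr| .
$$

The second form in (4) gives $|G^j_t|\le2k_j\,h\bigl((t-(j+1)\delta)^+\bigr)$. Hence

$$
Y_j\le2\sum_{i<j}h((j-i-1)\delta)\,k_i. \tag{11}
$$

For $t\ge(j+1)\delta$ it also gives

$$
\bigl|G^j_t-h(t-j\delta)K^j_{(j+1)\delta}\bigr|\le2k_j\bigl[h(t-(j+1)\delta)-h(t-j\delta)\bigr]. \tag{12}
$$

On $A$, the restriction of $K^j$ to $J_j$ is the classical regulator of the path $Z+\sum_{i<j}G^i-F*K^j$. This path differs from $Z$ by at most $Y_j+F(\delta)k_j$. Comparison of any path $z$ with its projection onto $I$ shows that $|\Lambda(z)|\le(\sup|z|-b)^+$. Since $F(\delta)\le\frac12$, we obtain

$$
k_j\le2(M_j+Y_j-b)^+\le2(x_j+e_j),\qquad e_j:=Y_j\mathbb 1\{M_j+Y_j>b\}. \tag{13}
$$

This bound is trivial on $A^c$.

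Outside (E2), only one barrier acts when $Z$ itself is regulated on $J_j$, and the terminal value of the regulator is $x_j^--x_j^+$. The Lipschitz property gives, on $A$ and outside (E2),

$$
\bigl|K^j_{(j+1)\delta}+x_j^+-x_j^-\bigr|\le e_j+F(\delta)k_j. \tag{14}
$$

Here $e_j$ can replace $Y_j$ because the left side vanishes when $M_j+Y_j\le b$.

**Step 2: Corrections do not cascade.** We show that $Y_j$ is tame and that $\{Y_j>\epsilon b\}$ is negligible. Define

$$
\overline K_j=\sup_{s\le j\delta}[K_s-(j\delta-s)],\qquad\underline K_j=\inf_{s\le j\delta}[K_s+(j\delta-s)],\qquad D_j=\overline K_j-\underline K_j .
$$

Then $D_0=0$, and $|K_{j\delta}-K_s|\le D_j+j\delta-s$ for $s\le j\delta$. By (4), $Y_j\le D_j+m$.

Let $B=\max(K_{j\delta},\overline K_j-\delta)$ and $U=\max_{J_j}K$. Suppose $U>B$, and let $r$ be the first time in $J_j$ at which $K=U$. Then $L_r=-b$. We have $K_{r-s}\le U$ for $s\le r-j\delta$, and $K_{r-s}\le B+\delta+s$ for larger $s$. Therefore

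$$
U=(F*K)_r-b-Z_r\le B+F(\delta)(U-B)+\delta+m-b+M_j .
$$

With $v_j=(M_j-b+m+1)^+$, it follows in all cases that $\overline K_{j+1}\le\max(B,U)\le B+2v_j$. Symmetrically, $\underline K_{j+1}\ge\min(K_{j\delta},\underline K_j+\delta)-2v_j$. Subtraction gives a Lindley-type inequality,

$$
D_{j+1}\le(D_j-\delta)^++4v_j .
$$

By induction, $D_j\le\max_{1\le n\le j}V_n$, where $V_n=4(v_{j-n}+\dots+v_{j-1})-(n-1)\delta$.

For a finite set $S$ of indices, $\sum_{i\in S}M_i$ is the supremum of the variables $\sum_{i\in S}\pm Z_{s_i}$ with $s_i\in J_i$. By (A), their variances are at most $C_\delta|S|$. Gaussian concentration gives $\mathsf E\exp(4\sum_{i\in S}M_i)\le e^{C'_\delta|S|}$.

Now use $e^{4v_i}\le1+e^{4(M_i-b+m+1)}$ and expand the product. For large $b$,

$$
\mathsf Ee^{V_n}\le e^{-(n-1)\delta}\bigl(1+e^{C''_\delta-4b}\bigr)^n\le e^{1-n\delta/2}.
$$

Thus $\mathsf Ee^{D_j}$ is uniformly bounded, and $Y_j$ is tame. The event that $V_n>0$ for some $n>b^3$ is negligible.

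It remains to consider $n\le b^3$. Exclude (E1) and (E3) for all blocks, and pairs of blocks, among the last $b^3$. For large $b$, at most two of the corresponding $v_i$ are then nonzero, and each is at most $\epsilon b/9+m+1$. Hence $V_n\le\epsilon b-m$ for large $b$, which proves the claim.

By (13), $k_j$ is tame, and hence so is $G_t$.

**Step 3: Corrections rarely interfere.** Let $H_j=\{M_j>(1-\epsilon)b\}$. By Step 2, $\{M_j+Y_j>b\}$ is contained in $H_j$ up to a negligible event. So $e_j\le Y_j\mathbb 1_{H_j}+N$.

For $i\le j-2$, the same inclusion, together with (13) and (E3), shows that $k_i\mathbb 1_{H_j}$ is negligible. By (11), so is $Y_{j-1}\mathbb 1_{H_j}$. We have $e_0=0$, and for $j\ge1$,

$$
e_j\le2k_{j-1}\mathbb 1_{H_j}+N\le4x_{j-1}\mathbb 1_{H_j}+N\le4\Bigl(\sup_{[j\delta-\delta^2,\,j\delta]}|Z|-b\Bigr)^++N .
$$

The last inequality uses (E3) again.

From now on, constants in $O(\cdot)$ are independent of $\delta$, $j$ and $t$, and the estimates hold for $b\ge b_0(\delta)$. By (10) and (13),

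$$
\mathsf Ee_j=O(\delta^2\varphi(b)),\qquad\mathsf Ek_j=O(\delta\varphi(b)).
$$

Define

$$
\widehat G_t=-\sum_{j:\,(j+1)\delta\le t}h(t-j\delta)(x_j^+-x_j^-).
$$

The weights sum to at most $m/\delta$. There are four contributions to $\mathsf E|G_t-\widehat G_t|$:

- The incomplete block containing $t$ contributes $O(\delta\varphi(b))$.
- The errors (12) contribute $O(\delta\varphi(b))$, since the brackets telescope.
- The errors (14) contribute $O((\delta+F(\delta))\varphi(b))$.
- The event $A^c$ contributes $O(\delta\varphi(b))$. Indeed $\mathsf Ex_0=O(\delta\varphi(b))$, and $x_j\mathbb 1_{A^c}$ is negligible for $j\ge1$ by (E3).

Consequently,

$$
\mathsf E|G_t-\widehat G_t|=O\bigl((\delta+F(\delta))\varphi(b)\bigr),\qquad\mathsf E|G_t|=O(\varphi(b)). \tag{15}
$$

For $t\in J_j$ we have $|G_t|\le Y_j+2k_j\le5Y_j+4x_j$. This is at most $9\epsilon b$ outside a negligible event, so

$$
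\mathsf EG_t^2=O(\delta\,b\,\varphi(b)). \tag{16}
$$

**Step 4: The leading term.** By Cauchy–Schwarz, $R$ varies by $O(\sqrt\delta)$ over any interval of length $\delta$. On $\{x_j^+>0\}$, and outside (E1) and (E4), we therefore have $Z_t/b=R(t-j\delta)+O(\sqrt\delta)$. Use (10), the symmetry $Z\mapsto-Z$, and the fact that $f'$ is odd:

$$
\begin{aligned}
\mathsf E[f'(Z_t/b)\widehat G_t]&=-2a\varphi(b)\Bigl(\delta\sum_{j:\,(j+1)\delta\le t}h(t-j\delta)f'(R(t-j\delta))+O(\sqrt\delta)\Bigr)\\
&=-2a\varphi(b)\Bigl(\int_0^th(s)f'(R(s))\,ds+O(\sqrt\delta)\Bigr).
\end{aligned}
$$

The Riemann sum estimate is uniform in $t$ because $h$ is monotone and integrable.

The variable $f'(Z_t/b)$ is tame, and bounded outside (E1). Taylor's formula with (15) and (16) gives

$$
\mathsf E[f(L_t/b)-f(Z_t/b);A]=-\frac{2\varphi(b)}b\Bigl(a\int_0^th\,f'(R)+O\bigl(\sqrt\delta+F(\delta)\bigr)\Bigr). \tag{17}
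$$

Next, $\mathsf P(A^c)\sim2\varphi(b)/b$. By stationarity of $Z$, and by (E1) and (E4) with $s=0$,

$$
\begin{aligned}
\mathsf E[f(Z_t/b)-f(Z_0/b);A]&=-\mathsf E[f(Z_t/b)-f(Z_0/b);A^c]\\
&=-\frac{2\varphi(b)}b\bigl(f(R(t))-f(1)+O(\delta)\bigr).
\end{aligned} \tag{18}
$$

The sum of (17) and (18) is $\mathsf P(A)$ times the left side of (7). Let $b\to\infty$, and then $\delta\to0$. □

### D. Proof of Theorem 3.3

In the white model, $R$ is nonincreasing and integrable on $[0,\infty)$, and positive wherever $h$ is. By Fubini's theorem and dominated convergence, as $t\downarrow0$,

$$
\|h\|_2^2\,\frac{1-R(t)}t=\int\frac1t\int_{(u-t)^+}^uh(s)\,ds\,F(du)\longrightarrow\int h(u-)\,F(du)\in[\tfrac12,1].
$$

So (A) holds. The first three implications below use only these properties of $R$.

**(iii)⇒(i)** is Theorem 3.1, and **(i)⇒(ii)** is immediate.

**(ii)⇒(iii).** Average (7) over $[0,t]$. Let $t\to\infty$ along a sequence on which $\nu_t\to\gamma_I$, and then let $b\to\infty$. For every admissible $f$ this gives

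$$
a\int_0^\infty h(s)f'(R(s))\,ds=\int_0^1f'(r)\,dr .
$$

On $[0,1]$, the function $f'$ can be any $C^1$ function that vanishes near $0$. Hence the image of the measure $a\,h(s)\,ds$ under $R$ agrees with Lebesgue measure on $(0,1]$.

If $R(t)=r>0$, monotonicity gives $\{R>r\}\subset[0,t]\subset\{R\ge r\}$. Thus $a\int_0^th=1-R(t)$. Let $t$ increase to the end of the interval $\{R>0\}$. Since $h$ vanishes beyond it, we obtain $am=1$, and (6) follows.

**(iii)⇔(iv).** Put $\bar h(t)=\int_t^\infty h$. By Fubini's theorem,

$$
\int_0^\infty h(s)h(s+t)\,ds=\bar h(t)-\int\bar h(t+u)\,F(du).
$$

Relation (6) says that the left side is proportional to $\bar h(t)$. It is therefore equivalent to

$$
\int h(t+u)\,F(du)=c\,h(t)\quad\text{for a.e. }t\ge0, \tag{19}
$$

for some constant $c$, necessarily equal to $1-\|h\|_2^2/m$. An equation of this type also arises in the characterization problem of Puri and Rubin [14].

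The filters in (1) satisfy $h(t+u)=h(t)h(u)$ for $u$ in the support of $F$. They therefore satisfy (19).

Conversely, assume (19). If $c=0$, then $\int h^2=\int h$, so $h$ is a moving window. If $c>0$, we apply the following theorem with $\mu=F/c$.

*Lau–Rao theorem* [13]. Let $\mu$ be a $\sigma$-finite measure on $[0,\infty)$ with $\mu(\{0\})<1$. Let $h\ge0$ be locally integrable and not a.e. zero, with $h(t)=\int h(t+u)\mu(du)$ for a.e. $t\ge0$. Then $h(t)=e^{\lambda t}p(t)$ a.e. for some real $\lambda$, where every point in the support of $\mu$ is a period of $p$.

By right-continuity of $h$, the set

$$
\Sigma=\{u\ge0:\ h(t+u)=e^{\lambda u}h(t)\text{ for all }t\ge0\}
$$

contains the support of $F$. It is closed under sums and nonnegative differences. So it is either dense in $[0,\infty)$ or equal to $\{0,T,2T,\dots\}$ for some $T>0$.

In the first case $h(t)=e^{\lambda t}$. In the second, $F$ is carried by the multiples of $T$, so $h(t)=e^{\lambda T\lfloor t/T\rfloor}$. Integrability forces $\lambda<0$. □

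### E. Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* Extend $h$ by zero to the negative axis. Its translate by $t$ differs from it by at most $2t$ in $L^1$, so $1-R_1(t)=O(t^2)$. The autocorrelation $R_0$ of $Z^0$ satisfies (6), and both $R_0$ and $R_1$ decay exponentially. Thus $R=\kappa R_0+(1-\kappa)R_1$ satisfies (A), with $a=\kappa/m$.

Since $h/m=-R_0'$ a.e., we have $\frac2m\int hR_0=1$. Substitution in (9) gives the formula for $\eta$. The strict inequality holds because $R_1(t)<1$ for $t>0$. □

*Proposition 4.2.* We may assume $\mu_p>-\infty$. The correction $K$ is nonincreasing, and $k(t)=-\mathsf E_IK_t$ is finite by the contraction estimate in Appendix A.

With $G=\mathcal HK$, monotonicity of $h$ gives $G_{t+1}\ge G_t+K_{t+1}-K_t$. Since $L_{t+1}\le b$,

$$
K_t-K_{t+1}\ge(Z_{t+1}+G_t-b)^+ .
$$

The increments of $W$ after time $t$ contribute to $Z_{t+1}$ a centered Gaussian term that is independent of the past and has variance $1-2^{1-2p}\ge\frac12$. Let $\psi(x)=\mathsf E(x+\xi)^+$ with $\xi\sim N(0,\frac12)$. This function is positive, increasing and convex. Jensen's inequality gives

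$$
k(t+1)-k(t)\ge\psi\bigl(\mathsf E_I[Z_{t+1}+G_t]-b\bigr).
$$

Also $\mathsf E_IZ_t=R(t)\,\mathsf E_IZ_0\to0$. Averaging over time and applying Jensen's inequality again, we obtain $\liminf k(t)/t\ge\psi(\mu_p-b)$.

Finally, $-\int_0^t\mathsf E_IG_s\,ds=\int_0^th(s)k(t-s)\,ds$. Fatou's lemma now gives

$$
-\mu_p\ge m\,\psi(\mu_p-b)=\frac{\psi(\mu_p-b)}{p-1}.
$$

This is impossible if $\mu_p$ stays bounded below along a sequence $p\downarrow1$. □
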